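# Minimax Limits of Double Machine Learning under the Test-Negative Design: When Outcome Models Can Replace the Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the test-negative design (TND), the bias of the doubly robust estimator of vaccine effectiveness is bounded by the product of the errors of a propensity score learner and an outcome learner. The underlying identification formula involves two further nuisance functions, including the marginal regression of the test result on the covariates. We determine what can be gained from them.

Assume binary vaccination status, conditional cell probabilities bounded away from zero, and a nonatomic covariate distribution. We derive the minimax rate around a given distribution as a function of the four $L_2$ error bounds, each at least $n^{-1/2}$. One regime requires a nondegeneracy condition on the propensity score. A single estimator attains the rate without knowing the errors.

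The rate depends on the vaccine effect itself. Suppose the marginal and treatment-specific outcome learners have error $\varepsilon$ and there is no propensity learner. The rate is $n^{-1/2}+\varepsilon^2$ if the conditional effect is bounded away from zero, $n^{-1/2}+\varepsilon^{4/3}$ if it crosses zero linearly, and $n^{-1/2}+\varepsilon$ if it vanishes with positive probability. The gain disappears with three or more vaccination levels and a binary test result.

We also consider $\beta$-Hölder outcome regressions on $[0,1]^d$, with $\beta\le1$, a covariate density bounded above and below, and a margin exponent $\kappa\le1$ for the effect. The minimax exponent is then $\min\{1/2,(1+\kappa)\beta/d\}$, with no smoothness assumed of the propensity score.

## 1 Introduction

The test-negative design (TND) estimates vaccine effectiveness (VE) by comparing symptomatic patients who test positive for a pathogen with those who test negative (Jackson and Nelson, 2013). Schnitzer (2022) identified a marginal risk ratio in this design through a propensity score fitted among the controls. Jiang et al. (2023) derived its efficient influence function and proposed TNDDR, a double machine learning estimator (Chernozhukov et al., 2018). TNDDR is efficient when the product of the propensity and outcome errors is $o(n^{-1/2})$. It has since been carried over to case–control studies (Liu et al., 2026), and Andrews et al. (2026) developed targeted estimators for TND studies with missing data.

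The identification formula of Jiang et al. has an unusual feature. Its debiasing weight is both a ratio of two propensity scores and a ratio of two outcome probabilities. Four nuisance functions therefore appear, although TNDDR learns only two. The second form of the weight also gives an estimator built entirely from outcome regressions. That estimator has first-order bias, and it missed the parametric rate in some of their simulations. This raises two questions. How far can the product bound be improved when all four functions are learned? And is first-order bias unavoidable if only outcome regressions are learned?

Existing optimality theory suggests that it is. Balakrishnan et al. (2023) introduced structure-agnostic minimax bounds, in which only the errors of the learners are known. Jin and Syrgkanis (2024, 2025) showed that the product rate is optimal for average treatment effects and for a broad class of related functionals; see also Bonvini et al. (2024). Without a propensity learner, the product reduces to the outcome error. Later work refines these bounds using the treatment noise (Jin et al., 2025) or a finer description of the learners' errors, notably in partially linear models (Gu et al., 2026; Hu and Simchi-Levi, 2026). To our knowledge, none of this work treats an additional learner that is algebraically tied to the others.

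We show that such a learner changes the rate. Assume bounded-below cell probabilities and nonatomic covariates. Theorem 1 gives the minimax rate for all combinations of the four errors down to $n^{-1/2}$, subject to a nondegeneracy condition in one regime. With outcome learners of error $\varepsilon$ alone, the bias term is $\varepsilon\rho(\varepsilon)$, where $\rho$ measures how much of the covariate space has a weak vaccine effect. If the effect is bounded away from zero, the learners of the outcome regression estimator therefore suffice for the full doubly robust rate. The same formula holds for the average treatment effect in a cohort study.

Several ingredients are borrowed. The relation between marginal and treatment-specific regressions underlies the decomposition of Robinson (1988). Solving it for the mixing proportion is the correction of Rogan and Gladen (1978). The exponent $(2+2\kappa)/(2+\kappa)$ that appears below is familiar from classification and optimal treatment rules under margin conditions (Audibert and Tsybakov, 2007; Qian and Murphy, 2011). There it arises from a nonsmooth target, whereas our target is pathwise differentiable everywhere in the model. Our lower bounds use random perturbations on small cells, following Robins and Ritov (1997), Robins et al. (2009), and Jin and Syrgkanis (2024, 2025).

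Section 2 introduces the setting and the modulus $\rho$. Section 3 presents the minimax rate, an estimator that attains it, and extensions to categorical exposures and smoothness classes. Section 4 discusses the findings. Proofs are in the Supplementary Material.

## 2 Background and Problem Setting

### 2.1 Notation and target parameter of vaccine effectiveness

We observe $n$ independent copies of $(\boldsymbol C,V,Y)$ from the TND distribution $P$. Here $\boldsymbol C$ denotes the covariates, $V\in\{0,1\}$ the vaccination status, and $Y\in\{0,1\}$ the test result. Let $Q$ be the law of $\boldsymbol C$ and $\|\cdot\|$ the $L_2(Q)$ norm. We call
$$p=(p_{00},p_{01},p_{10},p_{11}),\qquad p_{yv}(\boldsymbol c)=P(Y=y,V=v\mid \boldsymbol C=\boldsymbol c),$$
the *table* of $P$. Throughout, we fix $\zeta\in(0,1/10]$ and assume:

**A1 (overlap).** Every entry of the table is at least $\zeta$.

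The four nuisance functions of Jiang et al. (2023) are:

- $\pi^0=P(V=1\mid Y=0,\boldsymbol C)$, the propensity score among controls;
- $\pi=P(V=1\mid \boldsymbol C)$, the propensity score in the whole sample;
- $m=P(Y=1\mid \boldsymbol C)$, the marginal outcome regression;
- $\mu_v=P(Y=1\mid V=v,\boldsymbol C)$, $v=0,1$, the treatment-specific regressions.

Write $\pi^0_1=\pi^0$ and $\pi^0_0=1-\pi^0$, and define $\pi_v$ similarly. Let $o_v=\mu_v/(1-\mu_v)$. The target is $\psi_{mRR}=\psi_1/\psi_0$, where
$$\psi_v=\int \mu_v\,\frac{1-m}{1-\mu_v}\,dQ=\int\frac{p_{1v}}{\pi^0_v}\,dQ\in(\zeta,1/\zeta).\tag{1}$$
Under control exchangeability, $\psi_{mRR}$ is the marginal risk ratio in the source population, and $VE=1-\psi_{mRR}$. Our results concern the statistical parameter (1). Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\zeta$ unless stated otherwise. We write $\vee$ and $\wedge$ for maximum and minimum.

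### 2.2 Outcome regression and doubly robust estimation

The outcome regression estimator substitutes $\hat\mu_v$ and $\hat m$ into the first expression in (1). Shifting $\hat\mu_1$ by $\varepsilon$ changes it by an amount of order $\varepsilon$. Given estimates $\check\pi^0$ and $\check\mu_v$, TNDDR instead averages
$$\phi_v=\frac{\mathbb I(Y=1,V=v)}{\check\pi^0_v}-\check o_v\,\mathbb I(Y=0)\,\frac{\mathbb I(V=v)-\check\pi^0_v}{\check\pi^0_v}.$$
Conditioning on $\boldsymbol C$ gives the remainder found by Jiang et al.:
$$E\phi_v-\psi_v=\int(1-m)\,\frac{(\pi^0_v-\check\pi^0_v)(o_v-\check o_v)}{\check\pi^0_v}\,dQ.\tag{2}$$

### 2.3 Relations among the nuisance functions

Let $\tau=\mu_1-\mu_0$. The conditional effectiveness $1-o_1/o_0$ equals $-\tau/\{\mu_0(1-\mu_1)\}$, so under A1 its magnitude is of order $|\tau|$. The nuisance functions satisfy
$$m=\mu_0+\pi\tau,\qquad \mu_v=1-\frac{(1-m)\pi^0_v}{\pi_v},\qquad \pi^0=\Gamma(\pi,\mu_0,\mu_1),\tag{3}$$
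where
$$\Gamma(x,\mu_0,\mu_1)=\frac{x(1-\mu_1)}{x(1-\mu_1)+(1-x)(1-\mu_0)}.$$
By the first relation, the outcome regressions determine $\pi$ wherever the vaccine has an effect. We measure the stability of this inversion by the *weak-effect modulus*
$$\rho_P(s)=\sup\{\|x\|:\ |x|\le1,\ \|\tau x\|\le s\},$$
where $x$ ranges over measurable functions of the covariates.

**Lemma 1.** *Let $0<s\le1$.*

*(a) The function $\rho_P$ is nondecreasing, $s\le\rho_P(s)\le1$, and $\rho_P(rs)\le r\rho_P(s)$ for $r\ge1$.*

*(b) For every $t>0$, $\rho_P(s)^2\le Q(|\tau|\le t)+s^2/t^2$.*

*(c) If $Q$ is nonatomic and $0\le X\le\rho_P(s)$, there is a set $G$ with $Q(G)=X^2$ and $\|\tau\mathbb I_G\|\le s$.*

## 3 Methodology

### 3.1 Optimality theory for estimation of the mRR

Fix a reference distribution $\bar P$ with covariate law $Q$. Its nuisance functions play the role of the learners. Let $\mathcal P$ consist of all $P$ that have covariate law $Q$, satisfy A1, and obey
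$$\|\pi^0-\bar\pi^0\|\le\varepsilon_0,\qquad\|\pi-\bar\pi\|\le\varepsilon_\pi,\qquad\max_v\|\mu_v-\bar\mu_v\|\le\varepsilon_\mu,\qquad\|m-\bar m\|\le\varepsilon_m.$$
An error bound of one means that the learner is absent. The minimax risk is
$$\mathcal R_n=\inf_{\hat\psi}\sup_{P\in\mathcal P}\{E_P(\hat\psi-\psi_{mRR})^2\}^{1/2},$$
where the estimator may depend on $\bar P$ and on the four bounds. Define the effective errors
$$A=\min\{\varepsilon_0,\ \varepsilon_\pi\vee\varepsilon_\mu,\ \rho(\varepsilon_\mu\vee\varepsilon_m)\},\qquad B=\min\{\varepsilon_\mu,\ \varepsilon_0\vee\varepsilon_\pi\vee\varepsilon_m\}.\tag{4}$$

**Theorem 1 (Minimax rate).** *Suppose that $Q$ is nonatomic, the entries of $\bar p$ are at least $2\zeta$, and the four error bounds lie in $[n^{-1/2},1]$. Put $\theta=\psi_{mRR}(\bar P)$. If $\varepsilon_0\vee\varepsilon_m<\varepsilon_\pi\wedge\varepsilon_\mu$, assume in addition:*

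**A2 (nondegeneracy).** $Q\{|\bar\pi^0-(1+\sqrt\theta)^{-1}|\ge\zeta\}\ge\zeta$.

*Then, with $\rho=\rho_{\bar P}$ in (4),*
$$\mathcal R_n\asymp n^{-1/2}+AB.$$

**Proof:** See Appendix C.

Assumption A2 only excludes a propensity score concentrated near one particular value. It is not needed for any entry of Table 1.

**Table 1.** The term $AB$ when the listed learners have error $\varepsilon$ and the others are absent.

| Learners | $AB$ |
|---|---|
| $\pi^0,\mu_v$ (as in TNDDR) | $\varepsilon^2$ |
| all four | $\varepsilon^2$ |
| $\pi^0,\pi,m$ | $\varepsilon^2$ |
| $\mu_v$ | $\varepsilon$ |
| $\pi^0,\pi$ (propensity form of the weight) | $\varepsilon$ |
| $\mu_v,m$ (outcome form of the weight) | $\varepsilon\rho(\varepsilon)$ |

The remainder bound of Jiang et al. contains a triple product involving $\hat m$. The second row shows that no estimator achieves a third-order rate, so the $n^{-1/4}$ requirement cannot be relaxed when all four learners are equally accurate. The last two rows show that the two forms of the debiasing weight, although equal as functions, carry different information.

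**Corollary 1 (Outcome modeling alone).** *Under the conditions of Theorem 1, let $\varepsilon_0=\varepsilon_\pi=1$ and $\varepsilon_\mu=\varepsilon_m=\varepsilon$. With constants that may also depend on those in each hypothesis:*

*(i) If $|\bar\tau|$ is bounded away from zero, then $\mathcal R_n\asymp n^{-1/2}+\varepsilon^2$.*

*(ii) If $Q(|\bar\tau|\le t)\asymp t^\kappa$ for $0<t\le1$ and some $\kappa>0$, then $\mathcal R_n\asymp n^{-1/2}+\varepsilon^{(2+2\kappa)/(2+\kappa)}$.*

*(iii) If $Q(\bar\tau=0)>0$, then $\mathcal R_n\asymp n^{-1/2}+\varepsilon$.*

*(iv) If $|\bar\tau|\asymp t$ everywhere, then $\mathcal R_n\asymp n^{-1/2}+\varepsilon\min(1,\varepsilon/t)$, uniformly in $t\in(0,1]$.*

An effect that crosses zero linearly corresponds to $\kappa=1$. Uniform $\sqrt n$-consistency is then possible if and only if $\varepsilon=O(n^{-3/8})$. The thresholds in (i) and (iii) are $n^{-1/4}$ and $n^{-1/2}$. By (iv), estimation becomes harder as the vaccine becomes less effective.

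### 3.2 Efficient estimation and proposed method of VE estimation

Now let $\hat\pi^0,\hat\pi,\hat\mu_v,\hat m$ be arbitrary fixed functions with values in $[\zeta,1-\zeta]$. They need not be compatible with any single distribution. Let $\varepsilon_0,\varepsilon_\pi,\varepsilon_\mu,\varepsilon_m\le1$ bound their errors under the true $P$. An absent learner is set to $1/2$.

Define the *implied propensity score* $\tilde\pi$ as
$$\frac{\hat m-\hat\mu_0}{\hat\mu_1-\hat\mu_0}\quad\text{clipped to }[0,1],$$
with $\tilde\pi=1/2$ where the denominator vanishes.

**Lemma 2.** $\|\tilde\pi-\pi\|\le5\rho_P(\varepsilon_\mu\vee\varepsilon_m)$.

> **Algorithm 1: TNDDR with derived nuisance functions**
>
> **Step 1.** Form three candidates for $\pi^0$: the learner $\hat\pi^0$, $\Gamma(\hat\pi,\hat\mu_0,\hat\mu_1)$ and $\Gamma(\tilde\pi,\hat\mu_0,\hat\mu_1)$. Form two candidates for each $\mu_v$: the learner $\hat\mu_v$ and $1-(1-\hat m)\hat\pi^0_v/\hat\pi_v$. Clip all candidates to $[\zeta,1-\zeta]$.
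>
> **Step 2.** On one half of the sample, select $\check\pi^0$ by least squares among the controls. Select $\check\mu_v$ by least squares among those with $V=v$.
>
> **Step 3.** Average $\phi_v$ over the other half. Exchange the halves, average the two results, and clip to $[\zeta,1/\zeta]$ to obtain $\hat\psi_v$. Return $\hat\psi_{mRR}=\hat\psi_1/\hat\psi_0$.

**Theorem 2.** *For every $P$ satisfying A1 and $n\ge2$, Algorithm 1 satisfies*
$$\{E_P(\hat\psi_{mRR}-\psi_{mRR})^2\}^{1/2}\lesssim n^{-1/2}+AB,$$
*where $\rho=\rho_P$ in (4).*

**Proof:** See Appendix B.

The algorithm uses neither the error bounds, nor $Q$, nor $\rho_P$. When the learners are trained on the study data, we use three equal folds for training, selection and evaluation, and rotate their roles.

**Corollary 2 (Efficiency without a propensity model).** *Fix $P$ satisfying A1, and train only $\hat m,\hat\mu_0,\hat\mu_1$. Suppose that either*

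1. *$|\tau|$ is bounded away from zero and their errors are $o_P(n^{-1/4})$; or*
2. *$Q(|\tau|\le t)=O(t^\kappa)$ for some $\kappa>0$ and their errors are $o_P(n^{-(2+\kappa)/(4+4\kappa)})$.*

*Then the three-fold estimator is asymptotically linear with the efficient influence function of $\psi_{mRR}$.*

The phenomenon persists in the setting of the earlier lower bounds.

**Corollary 3 (Cohort studies).** *Under the conditions of Theorem 1, let $\varepsilon_0=\varepsilon_\pi=1$ and $\varepsilon_\mu=\varepsilon_m=\varepsilon$. The minimax rate over $\mathcal P$ for the average treatment effect $\int(\mu_1-\mu_0)\,dQ$ is $n^{-1/2}+\varepsilon\rho_{\bar P}(\varepsilon)$.*

This does not contradict the product lower bound, because the bound on $\|m-\bar m\|$ makes the class smaller.

### 3.3 Categorical vaccination status and several variants

Let $V\in\{0,\dots,K-1\}$ and $Y\in\{0,\dots,J\}$, where $Y=0$ is a negative test and the other values label variants. Put
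$$\mu_{yv}=P(Y=y\mid V=v,\boldsymbol C),\qquad m_y=P(Y=y\mid \boldsymbol C),\qquad M=(\mu_{yv}).$$
The target remains $\psi_1/\psi_0$ with $\psi_v=\int p_{1v}/\pi^0_v\,dQ$. Define
$$\varrho(s)=\sup\Big\{\|x_0\|\vee\|x_1\|:\ x(\boldsymbol c)\in[-1,1]^K,\ \sum_vx_v=0,\ \|\bar Mx\|\le s\Big\}.$$

**Theorem 3.** *Suppose that $Q$ is nonatomic, the entries of $\bar p$ are at least $2\zeta$, and $n^{-1/2}\le\varepsilon\le1$. Consider all $P$ with covariate law $Q$ that satisfy A1 and for which every $\mu_{yv}$ and $m_y$ is within $\varepsilon$ of its reference value in $L_2(Q)$. With constants depending on $\zeta,J,K$, the minimax rate is $n^{-1/2}+\varepsilon\varrho(\varepsilon)$. In particular, it is $n^{-1/2}+\varepsilon$ whenever $J=1$ and $K\ge3$.*

**Proof:** See Appendix D.

Variant typing can restore the gain. If $|\bar Mx|\gtrsim|x|$ for all vectors $x$ summing to zero, then $\varrho(\varepsilon)\asymp\varepsilon$. This condition requires $J\ge K-1$.

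### 3.4 Smooth outcome regressions

We return to binary $V$ and $Y$, and ask whether the effect size still matters when the estimator can exploit smoothness. Let $\mathcal H$ contain all distributions that satisfy A1 and the following conditions:

- $\boldsymbol C$ has a density on $[0,1]^d$ with values in $[\zeta,1/\zeta]$;
- each $f\in\{m,\mu_0,\mu_1\}$ obeys $|f(\boldsymbol c)-f(\boldsymbol c')|\le L|\boldsymbol c-\boldsymbol c'|^\beta$;
- $Q(|\tau|\le t)\le Lt^\kappa$ for all $t>0$.

No smoothness is assumed of either propensity score.

**Theorem 4.** *Let $0<\beta\le1$ and $0\le\kappa\le1$, and let $L$ be sufficiently large in terms of $d$ and $\kappa$. The minimax root mean squared error for $\psi_{mRR}$ over $\mathcal H$ is*
$$n^{-\min\{1/2,\ (1+\kappa)\beta/d\}+o(1)}.$$
*It is $O(n^{-1/2})$ if $(1+\kappa)\beta>d/2$. The lower bound holds even if $Q$ is known to be uniform and $m$ is known to equal $1/2$.*

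**Proof:** See Appendix E.

For the related missing-data mean, Robins et al. (2009) showed that the parametric rate requires the two nuisance smoothness indices to sum to at least $d/2$. This gives the threshold $\beta=d/2$ with one smooth nuisance function and $\beta=d/4$ with two equally smooth ones. The threshold in Theorem 4 moves continuously between these values as $\kappa$ increases from zero to one.

## 4 Conclusion and Discussion

We determined how far the product bound for TNDDR can be improved using the other nuisance functions in its identification formula. Under the conditions of Theorem 1, the optimal procedure derives each required function from the others where that helps, and then applies TNDDR. Outcome modeling alone achieves second-order bias when the vaccine effect is bounded away from zero. It cannot beat first-order bias when a subgroup of positive probability has no effect.

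Accurate learning of $m$ is a substantive assumption. Since $m=\mu_0+\pi\tau$, an irregular propensity score makes $m$ irregular wherever the effect is strong. Our results quantify what is gained when this assumption holds.

Three limitations remain. The lower bound of Theorem 1 needs nonatomic covariates, so it does not apply to a fixed number of strata, although Theorem 2 does. We have not determined the rate when A2 is required but fails. Finally, Theorem 4 does not cover $\beta>1$, where the propensity score is locally a ratio of polynomials and our stratified estimator does not use the additional smoothness.

# Supplementary Material

## A Proof of Lemmas 1 and 2

**Proof of Lemma 1.** For (a), take $x\equiv s$ for the lower bound, and replace $x$ by $x/r$ for the scaling inequality. For (b), split $\int x^2dQ$ according to whether $|\tau|\le t$.

For (c), let $G$ be a sublevel set of $|\tau|$, with ties broken so that $Q(G)=X^2$. By the Neyman–Pearson lemma, $\int\tau^2x^2dQ\ge\int_G\tau^2dQ$ whenever $|x|\le1$ and $\|x\|\ge X$. This proves the claim for $X<\rho_P(s)$. The endpoint follows because $\int_G\tau^2dQ$ is continuous in $X$. ∎

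**Proof of Lemma 2.** Let $\hat\tau=\hat\mu_1-\hat\mu_0$. Clipping to $[0,1]$ cannot increase the distance to $\pi$. Hence, by (3),
$$|\hat\tau|\,|\tilde\pi-\pi|\le|\hat m-(1-\pi)\hat\mu_0-\pi\hat\mu_1|\le|\hat m-m|+\sum_v|\hat\mu_v-\mu_v|.$$
This also holds where $\hat\tau=0$. Since $|\tilde\pi-\pi|\le1$ and $\|\hat\tau-\tau\|\le2\varepsilon_\mu$, we obtain
$$\|\tau(\tilde\pi-\pi)\|\le\varepsilon_m+4\varepsilon_\mu\le5(\varepsilon_\mu\vee\varepsilon_m).$$
The definition of $\rho_P$ and Lemma 1(a) complete the proof. ∎

## B Proof of Theorem 2 and Corollary 2

**Errors of the candidates.** The maps in (3) are Lipschitz on the ranges used in Step 1, and clipping cannot increase an error. By Lemma 2, the three candidates for $\pi^0$ have errors at most a constant times
$$\varepsilon_0,\qquad\varepsilon_\pi\vee\varepsilon_\mu,\qquad\rho_P(\varepsilon_\mu\vee\varepsilon_m),$$
respectively. The last bound also uses $\varepsilon_\mu\le\rho_P(\varepsilon_\mu\vee\varepsilon_m)$. The two candidates for $\mu_v$ have errors at most a constant times $\varepsilon_\mu$ and $\varepsilon_0\vee\varepsilon_\pi\vee\varepsilon_m$. Thus the best candidates have errors $O(A)$ and $O(B)$.

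**Selection.** For a candidate $\xi$ for $\pi^0$, put $e_\xi=\|\xi-\pi^0\|$ and $\ell_\xi=(1-Y)(V-\xi)^2$. Its excess risk is $\int(1-m)(\xi-\pi^0)^2dQ$, which lies in $[\zeta e_\xi^2,e_\xi^2]$.

Let $\xi_*$ be the best candidate, with error $e_*$. If $\zeta e_\xi^2\ge2e_*^2$, then $\ell_\xi-\ell_{\xi_*}$ is bounded by 2, has mean at least $\zeta e_\xi^2/2$, and has variance at most $16e_\xi^2$. By Bernstein's inequality, $\xi$ is selected with probability at most $\exp(-\gamma ne_\xi^2)$, where $\gamma>0$ depends only on $\zeta$.

Since $t^4\exp(-\gamma nt^2)\lesssim n^{-2}$, and the same argument applies to $\mu_v$,
$$E\|\check\pi^0-\pi^0\|^4\lesssim A^4+n^{-2},\qquad E\|\check\mu_v-\mu_v\|^4\lesssim B^4+n^{-2}.\tag{5}$$

**Evaluation.** Given the selection half, the average of the bounded variables $\phi_v$ has variance $O(1/n)$. By (2), its bias is $O(\|\check\pi^0-\pi^0\|\,\|\check\mu_v-\mu_v\|)$. By (5) and the Cauchy–Schwarz inequality, its mean squared error is at most a constant times
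$$n^{-1}+(A^2+n^{-1})(B^2+n^{-1})\lesssim n^{-1}+A^2B^2.$$
Averaging the two estimates and clipping preserve this bound. The ratio is Lipschitz on $[\zeta,1/\zeta]^2$, which proves Theorem 2. ∎

**Proof of Corollary 2.** Condition on the training fold, and let $\varepsilon$ be the largest realized error. By Lemma 1(b), $\rho_P(\varepsilon)=O(\varepsilon)$ under condition 1. Under condition 2, taking $t=\varepsilon^{2/(2+\kappa)}$ gives $\rho_P(\varepsilon)=O(\varepsilon^{\kappa/(2+\kappa)})$.

In both cases $A$ and $B$ are $o_P(1)$, and $AB=o_P(n^{-1/2})$. By (2) and (5), the conditional bias is $o_P(n^{-1/2})$. Moreover, $\phi_v$ converges in $L_2(P)$ to its value at the true nuisance functions. Conditional Chebyshev's inequality therefore makes the empirical process remainder $o_P(n^{-1/2})$.

Averaging over the three folds gives the efficient influence function of each $\psi_v$. Clipping is inactive with probability tending to one, by (1). The delta method completes the proof. ∎

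## C Proof of Theorem 1 and Corollary 1

For $P\in\mathcal P$ we have $\|\tau-\bar\tau\|\le2\varepsilon_\mu$. Hence $\rho_P(s)\le\rho_{\bar P}(3s)\le3\rho_{\bar P}(s)$ for $s\ge\varepsilon_\mu$, and Theorem 2 gives the upper bound. It remains to prove the lower bound.

### C.1 Reduction to perturbations of the table

Define
$$F(p)=\frac{p_{11}}{\pi^0_1}-\theta\,\frac{p_{10}}{\pi^0_0}.$$
Then $\int F(p)\,dQ=\psi_0(\psi_{mRR}-\theta)$, which is zero at $\bar P$.

A *scheme* is a collection of four measurable perturbations $x_1,\dots,x_4$ of the table. The entries of each perturbation sum to zero, and $x_1+\dots+x_4=0$. The scheme is *admissible* if the class contains every distribution with covariate law $Q$ whose table at each $\boldsymbol c$ is one of the $\bar p+x_z$. Set
$$D(x)=\frac14\sum_{z=1}^4\int F(\bar p+x_z)\,dQ.$$

**Lemma 3.** *If $x^+$ and $x^-$ are admissible, then $\mathcal R_n\ge\zeta|D(x^+)-D(x^-)|/4$.*

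**Proof.** Consider one admissible scheme $x$, and partition the covariate space into $N$ sets of probability $1/N$. Lyapunov's convexity theorem says that, under a nonatomic measure, a set can be split into parts carrying prescribed fractions of the integrals of finitely many integrable functions.

Apply it to the eight functions obtained by evaluating $p_{1v}/\pi^0_v$ at $\bar p+x_z$. It splits each of the $N$ sets into four parts, each carrying one quarter of every integral.

For $\sigma\in\{1,\dots,4\}^N$, let $P_\sigma$ have table $\bar p+x_{i+\sigma_j}$ on part $i$ of set $j$, with indices taken modulo 4. Every $P_\sigma$ lies in the class. All have the same $\psi_0$ and $\psi_1$, and $\psi_1-\theta\psi_0=D(x)$. Their common risk ratio therefore differs from $\theta$ by at least $\zeta|D(x)|$.

Draw $\sigma$ uniformly. If the observed covariates lie in distinct sets, the conditional law of the sample is the same as under $\bar P$, because $\sum_zx_z=0$. The total variation distance between the mixture and $\bar P^n$ is thus at most $n^2/N$.

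Le Cam's two-point inequality, with $N\to\infty$, gives $\mathcal R_n\ge\zeta|D(x)|/2$. Apply this to both schemes. ∎

### C.2 Perturbation directions

In the order $(p_{00},p_{01},p_{10},p_{11})$, we use the following directions. All entries are at most one in absolute value.

| Direction | Functions left unchanged |
|---|---|
| $e=(0,0,-1,1)$ | $m,\pi^0$ |
| $k=(1,-1,-1,1)$ | $m,\pi$ |
| $u_1=(\bar\mu_0-1,\ 1-\bar\mu_1,\ -\bar\mu_0,\ \bar\mu_1)$ | $\mu_0,\mu_1$ |
| $u_2=(\bar m-1,\ 1-\bar m,\ -\bar m,\ \bar m)$ | $m$ |
| $u_3=(\bar\pi^0-1,\ -\bar\pi^0,\ 1-\bar\pi^0,\ \bar\pi^0)$ | $\pi,\pi^0$ |
| $u_4=(-1,1,0,0)$ | $m$ |

Adding $tu_1$ changes $m$ by $t\bar\tau$. Each entry of $u_2-u_1$ is at most $|\bar\tau|$ in absolute value.

We also use two identities. First, substituting $p_{1v}=\pi_v-(1-m)\pi^0_v$ gives
$$F=f(\pi^0)+(\theta-1)(1-m),\qquad f(t)=\frac{\pi}{t}-\frac{\theta(1-\pi)}{1-t}.\tag{6}$$
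On $(0,1)$, both $f'$ and $f'''$ are at most $-\zeta$. Second,
$$F(p+ye)=F(p)+y\,g(\pi^0),\qquad g(t)=\frac1t+\frac{\theta}{1-t}.\tag{7}$$

Put
$$\lambda=\zeta^2,\qquad X=A\vee B,\qquad\eta=\lambda(A\wedge B)/X,\qquad\nu=1-\bar m.$$
Each scheme below is supported on a set $G$ with $Q(G)\le X^2$ and $Q(G)\gtrsim X^2$. In particular, $\eta Q(G)\gtrsim AB$. Its entries are at most $3\lambda\le\zeta$ in absolute value, so A1 is preserved.

On tables satisfying A1, each nuisance function is Lipschitz with constant $1/\zeta$ for the maximum norm. This gives two rules for checking admissibility:

- Every nuisance function changes by at most $X$ in $L_2(Q)$.
- A function left unchanged by the term of size $\lambda$ changes by at most $X\eta/\zeta\le A\wedge B$.

### C.3 The lower bound $AB$

By Lemma 1(a), the last two entries in the minimum defining $A$ are at least $\varepsilon_\mu\ge B$. We distinguish four cases. In each, the sign of $D(x^+)-D(x^-)$ is irrelevant.

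**Case 1: $A=B$.** Take any $G$ with $Q(G)=X^2$, and set
$$x_z^\pm=\pm\lambda(-3,1,1,1)_z\,k.$$
The functions $m$ and $\pi$ are unchanged, and $X\le\varepsilon_0\wedge\varepsilon_\mu$. Both schemes are therefore admissible.

By (6), the integrand of $D(x^+)-D(x^-)$ is one quarter of a third difference of $f$, with step $2\lambda/\nu$. Since $f'''\le-\zeta$, it has constant sign and is bounded away from zero. Thus $|D(x^+)-D(x^-)|\gtrsim X^2=AB$.

**Case 2: $A>B$.** Here (4) implies $B=\varepsilon_\mu$ and $A\le\varepsilon_0\wedge\varepsilon_\pi$. By Lemma 1(c), choose $G$ with
$$Q(G)=A^2,\qquad\|\bar\tau\mathbb I_G\|\le\varepsilon_\mu\vee\varepsilon_m.$$
Let $u=u_1$ if $\varepsilon_m\ge\varepsilon_\mu$, and $u=u_2$ otherwise. Set
$$x_z^\pm=\lambda(-1,0,0,1)_z\,u\ \pm\ \eta(1,-1,-1,1)_z\,e.$$

Both propensity scores change by at most $A$. If $u=u_1$, each $\mu_v$ changes by at most $B$, and $m$ changes by at most $\lambda\|\bar\tau\mathbb I_G\|\le\varepsilon_m$. If $u=u_2$, then $m$ is unchanged. Comparison with $u_1$ shows that each $\mu_v$ then changes by at most
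$$(\lambda\|\bar\tau\mathbb I_G\|+\eta A)/\zeta\le2\zeta\varepsilon_\mu.$$
Both schemes are admissible.

Let $q(t)$ be the value of $g(\pi^0)$ at the table $\bar p+tu$, so that
$$q(t)=1+\theta+\frac{p_{00}}{p_{01}}+\theta\,\frac{p_{01}}{p_{00}}.$$
Along this line, $p_{01}$ increases at a rate $a\ge\zeta$ and $p_{00}$ decreases at a rate $a'\ge\zeta$. Consequently,
$$\Big(\frac{p_{00}}{p_{01}}\Big)''=\frac{2a(a'\bar p_{01}+a\bar p_{00})}{p_{01}^3}\gtrsim1.$$
The ratio $p_{01}/p_{00}$ is convex by the same calculation. By (7),
$$D(x^+)-D(x^-)=\frac\eta2\int_G\{q(\lambda)-2q(0)+q(-\lambda)\}\,dQ\gtrsim AB.$$

**Case 3: $A<B\le\varepsilon_m$.** Here $A=\varepsilon_0$. Take $Q(G)=B^2$, and set
$$x_z^\pm=(-1,-1,1,1)_z(\lambda u_3\pm\eta k).$$
The function $\pi$ is unchanged, and $\pi^0$ changes by at most $A$. The functions $m$ and $\mu_v$ change by at most $B\le\varepsilon_m\wedge\varepsilon_\mu$. Both schemes are admissible.

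For the sign $\varsigma=(-1,-1,1,1)_z$, the perturbed control propensity score is $\bar\pi^0\mp\varsigma\eta/(\nu-\varsigma\lambda)$. Put $\Phi(t)=f(\bar\pi^0+t)-f(\bar\pi^0-t)$, so that $\Phi'\le-2\zeta$. By (6),
$$D(x^+)-D(x^-)=\frac12\int_G\Big\{\Phi\Big(\frac\eta{\nu+\lambda}\Big)-\Phi\Big(\frac\eta{\nu-\lambda}\Big)\Big\}\,dQ\gtrsim AB.$$

**Case 4: $A<B$ and $\varepsilon_m<B$.** Here $A=\varepsilon_0$ and $B\le\varepsilon_\pi\wedge\varepsilon_\mu$, so A2 is in force. Let $t_*=(1+\sqrt\theta)^{-1}$. Choose $G$ with $Q(G)=\zeta B^2/2$ on which $\bar\pi^0-t_*$ has constant sign and magnitude at least $\zeta$. Set
$$x_z^\pm=(-1,-1,1,1)_z(\lambda e\pm\eta u_4).$$
The function $m$ is unchanged, $\pi^0$ changes by at most $A$, and the other functions change by at most $B$. Both schemes are admissible.

By (7), the terms not involving $e$ cancel, leaving
$$D(x^+)-D(x^-)=\lambda\int_G\{g(\bar\pi^0+\eta/\nu)-g(\bar\pi^0-\eta/\nu)\}\,dQ.$$
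We have $g'(t_*)=0$, $g''\ge2$ and $\eta/\nu\le\zeta/4$. Hence $g'$ has constant sign and magnitude at least $\zeta$ on all the intervals involved. Again $|D(x^+)-D(x^-)|\gtrsim AB$.

Lemma 3 now gives $\mathcal R_n\gtrsim AB$ in every case.

### C.4 The lower bound $n^{-1/2}$

The distribution with table $\bar p+\lambda n^{-1/2}e$ belongs to $\mathcal P$. Its chi-square divergence from $\bar P$ is at most $\zeta^3/n$. By (7), its risk ratio differs from $\theta$ by at least $\zeta\lambda n^{-1/2}$. Le Cam's inequality gives $\mathcal R_n\gtrsim n^{-1/2}$, which completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** Here $AB=\varepsilon\rho_{\bar P}(\varepsilon)$. Part (i) follows from Lemma 1(a,b). For (iii), take $x=\mathbb I(\bar\tau=0)$ in the definition of the modulus. For (iv), use $\|\bar\tau x\|\asymp t\|x\|$.

For (ii), put $t=\varepsilon^{2/(2+\kappa)}$. Lemma 1(b) gives $\rho_{\bar P}(\varepsilon)\lesssim t^{\kappa/2}$. A small constant multiple of $\mathbb I(|\bar\tau|\le t)$ gives the matching lower bound. ∎

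## D Proof of Corollary 3 and Theorem 3

**Proof of Corollary 3.** For the upper bound, use augmented inverse probability weighting with the learners $\bar\mu_v$ and with $\tilde\pi$ clipped to $[\zeta,1-\zeta]$. Its variance is $O(1/n)$. By Lemma 2, its bias is $O(\varepsilon\rho_{\bar P}(\varepsilon))$.

For the lower bound, the proof of Lemma 3 applies with $F=\mu_1-\mu_0$, centered at $\bar P$. Write $\rho=\rho_{\bar P}(\varepsilon)$, and choose $G$ with $Q(G)=\rho^2$ and $\|\bar\tau\mathbb I_G\|\le\varepsilon$. With $e'=(0,-1,0,1)$ and $\eta=\lambda\varepsilon/\rho$, use
$$x_z^\pm=(-1,-1,1,1)_z(\lambda u_1\pm\eta e').$$
The function $\mu_0$ is unchanged, while $\mu_1$ and $m$ change by at most $\varepsilon$. Moreover,
$$|D(x^+)-D(x^-)|=\eta\int_G\Big(\frac1{\bar\pi-\lambda}-\frac1{\bar\pi+\lambda}\Big)dQ\gtrsim\varepsilon\rho.$$
The term $n^{-1/2}$ follows as in C.4, using $e'$. ∎

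**Proof of Theorem 3.** Write $\varrho=\varrho(\varepsilon)$. As in Lemma 1, $\varrho(r\varepsilon)\le r\varrho$ for $r\ge1$. The choice $x_1=-x_0=\varepsilon/2$, with all other coordinates zero, shows that $\varrho\ge\varepsilon/2$.

*Upper bound.* Let $\tilde\pi(\boldsymbol c)$ minimize $|\bar m-\bar Mx|$ over the probability simplex. Since $m=M\pi$,
$$\|\bar M(\tilde\pi-\pi)\|\le2\|\bar m-\bar M\pi\|\lesssim\varepsilon.$$
Thus $\|\tilde\pi_v-\pi_v\|\lesssim\varrho$ for $v=0,1$.

Use $\phi_v$ with $\check o_v=\bar\mu_{1v}/\bar\mu_{0v}$ and with $\check\pi^0_v=\tilde\pi_v\bar\mu_{0v}/\bar m_0$ clipped to $[\zeta,1]$. Identity (2) holds with $m_0$ in place of $1-m$ and with $o_v=\mu_{1v}/\mu_{0v}$. The bias is therefore $O(\varepsilon\varrho)$, and the variance is $O(1/n)$. Clip and take the ratio as before.

*Lower bound.* The case $(J,K)=(1,2)$ follows from Theorem 1. Otherwise, there is a cell $(y',v')$ with $y'\ge1$ other than $(1,0)$ and $(1,1)$. Its probability does not enter $F$. Lemma 3 and the argument of C.4 apply to these larger tables without change. We drop the bars on reference quantities.

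For $x$ feasible in the definition of $\varrho$ and $v\in\{0,1\}$, put
$$w=m_0x_v/\pi_v-(Mx)_0.$$
We can arrange that $\|w\|\gtrsim\varrho$:

- If $\varrho\ge4\varepsilon/\zeta$, choose $x$ and $v$ with $\|x_v\|\ge\varrho/2$. Then $\|w\|\ge\zeta\varrho/2-\varepsilon\ge\zeta\varrho/4$.
- Otherwise, choose $x_1=-x_0=\varepsilon/2$ and $v=1$. Since $m_0/\pi_1\ge\mu_{01}$, we have $w\ge\varepsilon\mu_{00}/2\gtrsim\varrho$.

In particular, $\varepsilon w/\|w\|$ is uniformly bounded.

For $\varsigma=(-1,-1,1,1)_z$ and a small constant $\lambda'>0$, first add $\varsigma\lambda'x_u\mu_{yu}$ to every cell $(y,u)$. Then move mass $\pm\varsigma\lambda'\varepsilon w/\|w\|$ from cell $(y',v')$ to cell $(1,v)$.

The first operation preserves $M$ and changes $m$ by $\varsigma\lambda'Mx$. The second changes both by $O(\lambda'\varepsilon)$ in $L_2(Q)$. The two schemes are therefore admissible when $\lambda'$ is small.

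The second operation leaves the control propensity scores unchanged, and $F$ is linear in the mass moved. After the first operation,
$$\frac1{\pi^0_v}=\frac{m_0+\varsigma\lambda'(Mx)_0}{\mu_{0v}(\pi_v+\varsigma\lambda'x_v)}.$$
Its values at $\varsigma=1$ and $\varsigma=-1$ differ by
$$-\frac{2\lambda'\pi_vw}{\mu_{0v}(\pi_v^2-\lambda'^2x_v^2)}.$$
It follows that the two values of $D$ differ by at least a constant times $\varepsilon\|w\|\gtrsim\varepsilon\varrho$.

Finally, suppose $J=1$ and $K\ge3$. At each $\boldsymbol c$, choose measurably a vector $x$ supported on $\{0,1,2\}$ such that
$$\sum_vx_v=0,\qquad\sum_v\mu_{1v}x_v=0,\qquad\max_v|x_v|=1.$$
Then $Mx=0$ and $|x_0|\vee|x_1|\ge1/2$. Hence $\varrho\asymp1$. ∎

## E Proof of Theorem 4

In this appendix, constants may also depend on $d,\beta,\kappa,L$.

### E.1 Upper bound

Partition $[0,1]^d$ into cubes $S$ of side $h$, with $nh^d$ of order $\log n$ and at least a sufficiently large constant times $\log n$. Put $\delta=h^\beta$. Let $N_{yv}^S$ be the cell counts in $S$, and let $q_{yv}^S$ be the corresponding probabilities. Using the small-sample correction of Jewell (1986), define
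$$\hat\psi_v=\frac1n\sum_S\Big(N_{1v}^S+\frac{N_{1v}^SN_{0,1-v}^S}{N_{0v}^S+1}\Big),\qquad\psi_v^h=\sum_S\Big(q_{1v}^S+\frac{q_{1v}^Sq_{0,1-v}^S}{q_{0v}^S}\Big).$$

**Stochastic error.** For $Z\sim\mathrm{Bin}(n-2,q)$,
$$E\frac1{Z+1}=\frac{1-(1-q)^{n-1}}{(n-1)q}.$$
Suppressing $S$, it follows that
$$E\,\frac{N_{1v}N_{0,1-v}}{N_{0v}+1}=n\,\frac{q_{1v}q_{0,1-v}}{q_{0v}}\{1-(1-q_{0v})^{n-1}\}.$$
Since $q_{0v}\ge\zeta^2h^d$, we obtain $|E\hat\psi_v-\psi_v^h|\lesssim1/n$.

By Chernoff's inequality, all counts are within a factor of two of their means with probability at least $1-n^{-4}$. On this event, replacing one observation changes $n\hat\psi_v$ by $O(1)$. It always changes it by $O(n^2)$. The Efron–Stein inequality gives $\operatorname{var}(\hat\psi_v)\lesssim1/n$.

**Stratification bias.** Let $\pi^0_S$ and $\mu_{v,S}$ be the nuisance values computed from the pooled table of $S$. They are weighted averages of $\pi^0$ and $\mu_v$ over $S$. With these values, $E\phi_v=\psi_v^h$. We also have $|\mu_{v,S}-\mu_v|\lesssim\delta$ on $S$.

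For $\boldsymbol c,\boldsymbol c'\in S$, the first relation in (3) gives
$$\tau(\boldsymbol c)\{\pi(\boldsymbol c)-\pi(\boldsymbol c')\}=m(\boldsymbol c)-m(\boldsymbol c')-\sum_v\pi_v(\boldsymbol c')\{\mu_v(\boldsymbol c)-\mu_v(\boldsymbol c')\}.$$
The right side is $O(\delta)$. Since $\Gamma$ is Lipschitz, $|\pi^0_S-\pi^0|\lesssim\min(1,\delta/|\tau|)$ on $S$. By (2),
$$|\psi_v^h-\psi_v|\lesssim\delta\int\min\Big(1,\frac\delta{|\tau|}\Big)dQ\le\delta\int_0^1Q(|\tau|\le\delta/x)\,dx\lesssim\delta^{1+\kappa}\log(e/\delta).$$
After clipping and taking the ratio, the root mean squared error is at most a constant times
$$n^{-1/2}+(\log n/n)^{(1+\kappa)\beta/d}\log n.$$

### E.2 Lower bound

Take $Q$ uniform, and consider tables of the form
$$p=\Big(\frac{1-t}2+\chi,\ \frac t2-\chi,\ \frac{1-t}2-\chi,\ \frac t2+\chi\Big),\qquad t\in[1/3,2/3],\quad0\le\chi\le1/16.$$
They satisfy A1, and
$$m=\tfrac12,\qquad\pi=t,\qquad\mu_1=\tfrac12+\frac\chi t,\qquad\mu_0=\tfrac12-\frac\chi{1-t},\qquad\tau\ge4\chi.$$
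Constant tables with $t=1/2$ and $\chi=1/32+O(n^{-1/2})$ give the lower bound $n^{-1/2}$ by Le Cam's inequality. We may therefore assume $(1+\kappa)\beta<d/2$. We match moments of the propensity score, as Zeng et al. (2024) do for discrete covariates.

**Construction.** Fix an odd integer $\ell$. Take a grid of side $h$, with $1/h$ an integer and $h^{-d}\asymp n^{1+2/\ell}$. Put $\delta=h^\beta$ and $w=h\lceil\delta^\kappa/h\rceil$, so that $w\asymp\delta^\kappa$ and $w\le1$.

On each grid cube $S$ in the slab $\{c_1\le w\}$, set
$$t=t_S,\qquad\chi(\boldsymbol c)=\frac{\delta\operatorname{dist}(\boldsymbol c,\partial S)}{16h}.$$
Outside the slab, set $t=1/2$ and $\chi=(c_1-w)^{1/\kappa}/16$. When $\kappa=0$, the slab is the whole cube.

On the slab, $\mu_v-1/2$ vanishes on all cube boundaries, is $O(\delta)$, and has Lipschitz constant $O(\delta/h)$. Outside, it is Lipschitz and vanishes at the interface. The regressions are therefore $\beta$-Hölder for every choice of the $t_S$.

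For $\kappa>0$,
$$Q(|\tau|\le x)\lesssim w\min(1,x/\delta)+x^\kappa\lesssim x^\kappa,$$
where we used $\kappa\le1$. For $\kappa=0$, the margin condition is vacuous. All these distributions lie in $\mathcal H$ when $L$ is large enough in terms of $d$ and $\kappa$.

**Priors.** Give the point $1/3+i/\{3(\ell+1)\}$ mass $2^{-\ell}\binom{\ell+1}{i}$, for $0\le i\le\ell+1$. Even values of $i$ define a probability measure $\Pi_+$, and odd values define $\Pi_-$. For any function, the difference of its two expectations is $2^{-\ell}$ times its $(\ell+1)$th finite difference. In particular, the first $\ell$ moments agree. Draw the $t_S$ independently from $\Pi_+$ or from $\Pi_-$.

Given the covariates, the likelihood contribution of a cube is a polynomial in $t_S$ whose degree is at most the number of observations in it. The two mixtures therefore agree unless some cube contains more than $\ell$ observations. That event has probability at most
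$$h^{-d}(nh^d)^{\ell+1}=O(1/n).$$

**Separation.** Let $\theta$ be the ratio of the prior means of $\psi_1$ and $\psi_0$ under $\Pi_-$. Then $\theta\in[\zeta^2,\zeta^{-2}]$, and $\psi_1-\theta\psi_0$ has prior mean zero under $\Pi_-$. Its integrand is
$$F=\frac{1-\theta}2+\frac{2\chi}{t-2\chi}+\frac{2\theta\chi}{1-t+2\chi}.$$
Since $\ell+1$ is even, the $(\ell+1)$th derivative of $F$ in $t$ is at least $\chi$. The prior mean under $\Pi_+$ is thus at least $\gamma_\ell\delta w$, for some $\gamma_\ell>0$.

There are $wh^{-d}$ cubes in the slab, and the random contribution of each is $O(\delta h^d)$. Under either prior, the standard deviation is therefore $O(\delta\sqrt{wh^d})$. This is $o(\delta w)$ because $\beta\kappa<d$.

Consequently, $\psi_{mRR}-\theta=o_P(\delta w)$ under $\Pi_-$. Under $\Pi_+$, it exceeds $\zeta\gamma_\ell\delta w/2$ with probability tending to one. Since the total variation distance between the mixtures tends to zero, the minimax risk is at least a constant depending on $\ell$ times
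$$\delta w\asymp n^{-(1+2/\ell)(1+\kappa)\beta/d}.$$
As $\ell$ can be taken arbitrarily large, the theorem follows. ∎
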